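# Posterior limits for the boundary point of a monotone density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the limit shape of the marginal posterior for the left endpoint of a non-increasing density, when the density has a mixture-of-uniforms prior. For a Dirichlet process of fixed precision, the exponential Bernstein–von Mises limit of Kleijn and Knapik holds at every bounded monotone density with an exponentially bounded tail, without any smoothness. With a gamma prior on the precision, or with a Pitman–Yor process, the answer depends on the exponent $b$ of the base measure at zero. For $b>1/3$ the exponential limit persists. For $b<1/3$ the limit is a gamma law at rate $n\log n$, and credible intervals have asymptotic coverage zero. Densities with a pole give two further limits. All four hold in total variation.

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are i.i.d. with density $p_0(x)=\eta_0(x-\theta_0)$, where $\eta_0$ is a non-increasing density on $(0,\infty)$. The boundary point $\theta_0$ is of interest and $\eta_0$ is a nuisance parameter. Every such density is a mixture of uniforms (Williamson (1956) [18]),
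$$\eta_G(y)=\int s^{-1}1\{0<y\le s\}\,dG(s).$$
A prior density $\pi$ for $\theta$ and a prior $\Pi$ for $G$ give the marginal posterior
$$\Pi(d\theta\mid X_1,\dots,X_n)\ \propto\ \pi(\theta)\int\prod_{i=1}^n\eta_G(X_i-\theta)\,d\Pi(G)\,d\theta .$$

Kleijn (2013) [10, §7.4], following Kleijn and Knapik (2012) [11], shows for a different prior that the posterior of $X_{(1)}-\theta$ is asymptotically exponential with rate $n\eta_0(0)$. There, $(\log\eta)'$ is continuous and confined to a known compact interval. The same paper uses Dirichlet mixtures as nuisance priors in a regular problem. It also describes boundaries at which the distribution function behaves like a power, but does not analyse their posteriors. This suggests a question: *does the exponential limit survive when the nuisance ranges over all monotone densities and has a mixture prior?*

Let $\int_0^y\eta_0\sim\gamma y^\rho$ as $y\downarrow0$, and let the base measure of the prior give mass of order $s^b$ to $(0,s]$. Put $\kappa=b/\rho$ for a Dirichlet process of fixed precision. Put $\kappa=b/\rho-1/3$ if the precision has a gamma prior or if the prior is a Pitman–Yor process. Under the assumptions of section 2, the posterior of $X_{(1)}-\theta$ has the following limits, where $D_\rho$ is a constant defined in lemma 4.2.

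| | $\kappa>0$ | $\kappa<0$ |
|---|---|---|
| jump, $\rho=1$ | exponential, rate $\gamma n$ | gamma, shape $b$, rate $(\frac13-b)\gamma n\log n$ |
| pole, $\rho<1$ | exponential, rate $(\gamma n)^{1/\rho}\bigl(\frac{\kappa\log n}{2D_\rho}\bigr)^{1-1/\rho}$ | density proportional to $\prod_i(X_i-\theta)^{b-1}$ |

The critical line $\kappa=0$ is not treated.

The number $1/3$ comes from the bulk of the density. A typical monotone density is fitted with about $n^{1/3}$ steps. A prior that learns how readily new components arise then expects that many components, spread according to its base measure. About $n^{-\kappa}$ of them fall in the window of width $n^{-1/\rho}$ that determines $\theta$. For $\kappa<0$ they form a pole whose exponent is set by the prior, and the data cannot remove it.

Dirichlet mixtures of uniforms with an unknown location go back to Brunner and Lo (1989) [2]. For known $\theta_0$, Salomond (2014) [17] obtains contraction at a rate close to $n^{-1/3}$ and studies consistency at the boundary. Jongbloed, van der Meulen and Pang (2021) [9] study pointwise rates under conditions on the base measure near zero. The maximum-likelihood estimator has its own spike at the boundary (Woodroofe and Sun (1993) [19]). For known $\eta_0$, see Ibragimov and Has'minskii (1981) [7] and Ghosal, Ghosh and Samanta (1995) [5]. Gamma limits of a different origin occur for parameters on the edge of a parameter space (Bochkina and Green (2014) [1]). Reiß and Schmidt-Hieber (2020) [16] give positive and negative coverage results for boundary curves. We know of no earlier limit theorem for the endpoint under the present priors.

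Sections 2–4 develop a Poisson representation, global concentration and local bounds. The limit theorems are in section 5, and deferred proofs are in section 6.

### Notation and conventions

The symbols $O_P$, $o_P$ and "w.h.p." (with probability tending to one) refer to the joint law of the sample and a draw from the posterior, including latent variables. In proofs we may restrict to events of probability arbitrarily close to one, and constants $c,C>0$ may depend on these events.

We write $L=\log n$ and $(a)_n=a(a+1)\cdots(a+n-1)$. Observations are numbered in increasing order, and
$$u=X_{(1)}-\theta,\qquad x_i=X_{(i)}-X_{(1)},\qquad y_i=x_i+u,\qquad N(s)=\#\{i:y_i\le s\}.$$

## 2 Mixtures of uniforms with unknown boundary

### 2.1 Model and priors

*Model assumptions.* The distribution function $F_0$ of $\eta_0$ satisfies $F_0(y)\sim\gamma y^\rho$ as $y\downarrow0$, with $\gamma>0$ and $0<\rho\le1$. Also $1-F_0(y)\le Ce^{-cy}$. For $\rho=1$ the first condition only says that $\eta_0(0+)=\gamma<\infty$.

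*Prior assumptions.* The density $\pi$ is continuous and positive on $\mathbb R$. The base measure $\alpha$ is a probability measure on $(0,\infty)$ with density $\alpha'(s)=s^{b-1}e^{\ell(s)}$, where $b>0$ and $\ell$ is Lipschitz and bounded above. Gamma laws of shape $b$ are examples. Independently of $\theta$, the measure $G$ is one of the following:

- **(D)** a Dirichlet process with fixed precision $a>0$;
- **(DG)** a Dirichlet process whose precision has a gamma prior of shape $a>0$, as in Escobar and West (1995) [4];
- **(PY)** a Pitman–Yor process with discount $d\in(0,1)$ and strength $a>0$.

Under (PY) we assume that $\eta_0$ has bounded support. Under (DG) and (PY) we also assume the following, *except when $\rho=1$ and $b>1/3$*:

**(N)** The derivative $\eta_0'$ is non-zero on a set of positive Lebesgue measure.

Put $d=0$ under (D) and (DG). Let $\chi=0$ under (D) and $\chi=1/3$ otherwise, and define
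$$\kappa=b/\rho-\chi,\qquad \delta_n=(\gamma n)^{-1/\rho}.$$

We use some standard facts about the sample. They follow by writing uniform order statistics as ratios of sums of exponential variables, together with the strong law and the subadditivity of $F_0$. First, $X_{(1)}-\theta_0$ and each $x_k$, $k\ge2$, are of exact order $\delta_n$ in probability. Next, for every $q>1$,
$$\sup_{s>0}\bigl(\#\{i:x_i\le s\}-qnF_0(s)\bigr)=O_P(1).\tag{1}$$
The same upper bound applies to $N(s)$. Hence $x_i\ge c\delta_ni^{1/\rho}$ for all $i\ge2$, with probability close to one, and
$$\sum_{i\ge2}\frac1{x_i}=O_P(nL)\quad(\rho=1),\qquad \sup_{k\ge1}k^{1/\rho-1}\sum_{i>k}\frac{\delta_n}{x_i}=O_P(1)\quad(\rho<1).\tag{2}$$
For $\rho=1$, uniformly in $n^{c-1}\le s\le n^{-c}$,
$$\sum_{i\ge2,\ x_i\le s}x_i^{-1}=(1+o_P(1))\,\gamma n\log(ns).\tag{3}$$

### 2.2 A Poisson representation

We use latent variables of the kind found in Lo (1984) [14] and James, Lijoi and Prünster (2009) [8]. Given $A>0$, let $J=\sum w\,\delta_s$, where the *atoms* $(s,w)$ form a Poisson process with intensity
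$$A\,\alpha(ds)\,\nu(dw),\qquad \nu(dw)=w^{-1-d}e^{-w}\,dw/\Gamma(1-d).$$
Note that $\int w\,\nu(dw)=1$. Let $T$ be the total mass of $J$ and $G=J/T$.

Under (D) and (DG), $A$ is the precision. Given $A$, the variable $T$ is gamma with shape $A$ and independent of $G$. Under (PY), let $A/d$ be standard gamma with shape $a/d$. Then $G$ is the Pitman–Yor process, and $T$ is gamma with shape $a$ and independent of $G$ (Pitman and Yor (1997) [15, Proposition 21]).

Reweight this law by $T^n/(A)_n$ in the first two cases and by $T^n/(a)_n$ in the third. This leaves the law of $G$, and hence the posterior of $(\theta,G)$, unchanged. The shape of $T$ increases by $n$. Put
$$\lambda(y)=T\eta_G(y)=\sum_{s\ge y}w/s ,$$
and call $w/s$ the *height* of an atom. Given the data, $\theta$ and $A$, the posterior of $J$ has density proportional to $\prod_i\lambda(y_i)$ with respect to its Poisson law. Given also $J$, observation $i$ is allocated to an atom with $s\ge y_i$ with probability proportional to its height, independently over $i$.

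The allocation splits the sample into $K$ *clusters* $c$, with sizes $n_c$, atoms $(s_c,w_c)$ and maxima $x_c=\max_{i\in c}x_i$. By the Mecke formula [12, chapter 4], their joint posterior with $(\theta,A)$ is proportional to
$$\pi(\theta)1\{u>0\}\,d\theta\,\varpi_n(dA)\prod_c A\,(w_c/s_c)^{n_c}1\{s_c\ge x_c+u\}\,\alpha(ds_c)\,\nu(dw_c).\tag{4}$$
Here $\varpi_n$ is the original law of $A$ divided by $(A)_n$ or $(a)_n$. Given these variables, the unoccupied atoms form a Poisson process with intensity $A\,\alpha\otimes\nu$. Define
$$m_j(y)=\int_y^\infty s^{-j}\alpha(ds),\qquad m=m_1,\qquad h_j=-m_j'/m_j .$$
The unoccupied atoms contribute $Am(y)$ to $\lambda(y)$ in expectation. We record three more consequences.

*Weights.* Given the other variables in (4), the $w_c$ are independent gamma variables with shapes $n_c-d$. So, for any family of clusters selected without reference to the weights,
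$$\sum\frac{w_c}{s_c}=Q+O_P\Bigl(\sqrt{Q/\min s_c}\Bigr),\qquad Q=\sum\frac{n_c-d}{s_c}.\tag{5}$$

*Singletons.* Condition on the data, $\theta$, $A$, and the clusters and scales of all observations but $i$. Then
$$P(\{i\}\text{ is a cluster})=\frac{Am(y_i)}{Am(y_i)+Q_i},\qquad Q_i=\sum_{c:\ s_c\ge y_i}\frac{n_c-d}{s_c},\tag{6}$$
where $Q_i$ is computed without observation $i$.

*Removal of an atom.* Let $S$ be the set of observations allocated to an atom. Given the data, $\theta$ and $A$, the Mecke formula yields
$$E\sum_{\text{atoms}}\varphi(s,w,S,J-w\delta_s)=A\iint E\sum_{S\subset\{i:y_i\le s\}}\varphi(s,w,S,J)\prod_{i\in S}\frac{w}{s\lambda(y_i)}\ \nu(dw)\,\alpha(ds).\tag{7}$$
This holds for every $\varphi\ge0$ that vanishes when its last argument has likelihood zero.

For upper bounds we use (7) as follows. Let $v>0$ be continuous, and count only atoms with $\lambda(s+)\ge v(s)$. This condition is unaffected by removal of the atom. The products in (7) with $|S|=j$ then sum to at most
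$$\binom{N(s)}j\Bigl(\frac{w}{s\,v(s)}\Bigr)^j.\tag{8}$$

## 3 Posterior concentration

### 3.1 The nuisance posterior

**Lemma 3.1** (Global concentration). *For every $\tau>0$, w.h.p.,*
$$\|\eta_G(\cdot-\theta)-p_0\|_1\le n^{-1/3+\tau},\qquad K\le n^{1/3+\tau},\qquad A\le n^{\chi+\tau}.$$
*Under (D), and under (DG) or (PY) when (N) holds, $A=n^{\chi+o_P(1)}$.*

**Proof.** See section 6. □

The density $\eta_G(\cdot-\theta)$ is non-increasing to the right of $\theta<X_{(1)}$, so the first bound forces $\theta\to\theta_0$. It follows that $\|\eta_G-\eta_0\|_1\to0$ in probability. Also $T/n\to1$, and the unoccupied atoms have total weight $O_P(A)$. By monotonicity and (5), at each continuity point $\epsilon>0$ of $\eta_0$,
$$\lambda(\epsilon)=n\eta_0(\epsilon)+o_P(n),\qquad\sum_{s_c\ge\epsilon}\frac{n_c-d}{s_c}=n\eta_0(\epsilon)+o_P(n).\tag{9}$$

### 3.2 Marginal posterior consistency

For every $s_0$ there are constants such that, for all $j\ge1$,
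$$h_j(y)\ge c\,(j-b)_+/y\quad(y\le s_0),\qquad h_j(y)\le C(1+j/y)\quad(y>0).\tag{10}$$
For the first bound, use $\alpha'(s)\le Cs^{b-1}$ in $m_j$. For the second, restrict the integral to $[y,\,y+\min(y/j,1)]$.

**Lemma 3.2** (Marginal rate). *We have $nu=O_P(1)$ and*
$$u\sum_c\frac{(n_c-b)_+}{x_c+u}=O_P(1).\tag{11}$$
*Moreover, $u\ge\delta_n/L^2$ w.h.p.*

**Proof.** Given the data and the partition, $u$ has density proportional to $\pi(X_{(1)}-v)R(v)$, where $R(v)=\prod_cm_{n_c}(x_c+v)$ is decreasing. Since $\int_0^1v|R'(v)|\,dv\le\int_0^1R$ and $u=o_P(1)$, we obtain $u\sum_ch_{n_c}(x_c+u)=O_P(1)$.

By (10), this proves (11) for the clusters with $x_c+u\le s_0$. For large $s_0$ their sum is at least $cn$ w.h.p., by (9) and $K=o_P(n)$. Thus $nu=O_P(1)$. The other clusters add at most $n/s_0$ to the sum.

Now write $R=m^\iota R_1$, where $\iota$ indicates that $\{1\}$ is a cluster. By (10) and (2),
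$$|(\log R_1)'|\le C\Bigl(n+\sum_{i\ge2}x_i^{-1}\Bigr)=O_P(L/\delta_n).$$
So $R_1$ varies by a factor $O_P(1)$ on $[0,\delta_n/L]$. The function $m$ is regularly varying at zero with index greater than $-1$. Hence the interval $[0,\delta_n/L^2]$ has conditional probability $o_P(1)$. □

## 4 Local behaviour of the nuisance posterior

### 4.1 Envelopes

Global concentration gives no control at the scale $\delta_n$, so we bound $\lambda$ there by means of (7). Put $\sigma_n=\delta_nL^{1/\rho}$ if $\rho<1$, and $\sigma_n=\delta_n$ if $\rho=1$. Call a function $s_1$ of the data, $\theta$ and $A$ *admissible* if $s_1\ge u$, $s_1=o_P(1)$ and $\sigma_n/s_1=O_P(1)$.

**Lemma 4.1** (Envelopes). *Let $s_1$ be admissible.*

*(i) There are $a_0,\epsilon>0$ such that, w.h.p., $\lambda(s)\ge a_0ns^{\rho-1}$ for all $s\in[u\vee\sigma_n,\epsilon]$.*

*(ii) For fixed $j$, the sum of $(w+|S|)/s$ over atoms with $s\ge s_1$ and $|S|\le j$ is $O_P(Am(s_1))+o_P(n)$.*

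*(iii) There is a constant $a_2$ such that, whenever $s_1\ge\sigma_n$,*
$$\lambda(s_1)\le a_2ns_1^{\rho-1}+O_P(Am(s_1)).$$
*If $\rho=1$, this holds for every $a_2>\gamma$ and every admissible $s_1$.*

**Proof.** (i) For $\rho=1$, use (9). Let $\rho<1$. By monotonicity $\eta_0(y)\sim\gamma\rho y^{\rho-1}$. Chernoff's bound on dyadic intervals gives $c_0,\epsilon>0$ such that, w.h.p., for all $s\in[\sigma_n,2\epsilon]$, every interval of length $s$ in $[\theta_0,\theta_0+3s]$ contains at least $c_0ns^\rho$ observations. With $W=ns^\rho$, it follows that $N(2s)-N(s)\ge c_0W$ when also $s\ge u$.

Count the atoms in $[2s,3s]\times[W,2W]$ whose removal leaves $T\le2n$ and $\lambda(s)\le a_0W/s$. There are at most $2n+1$ of them. So (7) gives
$$2n+1\ge A\,\alpha[2s,3s]\,\nu[W,2W]\,\Bigl(1+\frac1{3a_0}\Bigr)^{c_0W}P\bigl(T\le2n,\ \lambda(s)\le a_0W/s\bigr).$$
The first three factors have product at least $n^{-C}e^{-2W}$, and $W\ge L/\gamma$. For small $a_0$, the conditional probability on the right is therefore at most $1/n$. Sum over the $O(L)$ scales $2^i(u\vee\sigma_n)$ and use the monotonicity of $\lambda$.

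(ii) Atoms beyond $\epsilon$ contribute $O_P(A+K)=o_P(n)$. On $[s_1,\epsilon]$, part (i) and (1) allow (8) with $N(s)/(sv(s))\le C$. The expected sum is then at most
$$Am(s_1)\sum_{i=0}^j\int(w+i)(Cw)^i\,\nu(dw)\le C'Am(s_1).$$

(iii) With probability close to one, $N(s)\le a_1ns^\rho+M$ and $\lambda(s)\ge a_0ns^{\rho-1}$ on $[s_1,\epsilon]$, where only $M$ depends on that probability. The logarithmic mean $\mathrm{lm}(x,y)=(y-x)/\log(y/x)$ is increasing in both arguments. Choose $a_2$ such that $\mathrm{lm}(a_0,a_2)>a_1$ and $\lambda(\epsilon)\le a_2n\epsilon^{\rho-1}$ w.h.p. If $\rho=1$, any $a_2>\gamma$ is possible, since $a_0$ and $a_1$ can be taken arbitrarily close to $\gamma$.

Call an atom in $[s_1,\epsilon)$ *excessive* if $\lambda(s)>a_2ns^{\rho-1}$. Then $\lambda(s_1)$ is at most $a_2ns_1^{\rho-1}$ plus the total height of the excessive atoms. For such an atom put $v=\lambda(s+)$. We have
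$$\log\Bigl(1+\frac w{sv}\Bigr)=\frac{w}{s\,\mathrm{lm}(v,v+w/s)}\le\frac{w}{ns^\rho\,\mathrm{lm}(a_0,a_2)} .$$
So the products in (7), summed over $S$, are at most $(1+w/(sv))^{N(s)}\le(1+Cw)^Me^{(1-c)w}$. The expected total height of the excessive atoms is therefore at most $CAm(s_1)$. □

If $\kappa>0$, the terms $Am(s_1)$ are negligible. Indeed, choose $b'$ with $\rho\chi<b'<\min(b,\rho)$. Then $m(s)\le Cs^{b'-1}$ on $(0,1]$, and lemma 3.1 gives, w.h.p.,
$$Am(s)\le n^{-c}\cdot ns^{\rho-1}\qquad(\delta_n/L^2\le s\le1).\tag{12}$$

### 4.2 The limiting staircase at a pole

In this subsection $\rho<1$ and $\kappa>0$. At the scale $\sigma_n$, each cluster costs a factor $n^{-\kappa+o(1)}$ in prior mass, while log-likelihoods are of order $L$. This leads to a deterministic variational problem.

Put $\xi(t)=\rho t^{\rho-1}$. Let $\mathcal S_R(\beta)$ be the set of non-increasing step functions on $(0,R]$ with finitely many jumps, all in $(0,R)$, and last value $\beta>0$. If $g$ has $k(g)$ jumps, define
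$$\Psi_R(g)=\int_0^R(\xi\log g-g)\,dt-\kappa\,k(g),\qquad\Psi_R^*(\beta)=\sup_{\mathcal S_R(\beta)}\Psi_R .$$
An *optimal staircase* is a positive non-increasing step function $f$ on $(0,\infty)$ that has finitely many jumps in each $(0,R]$, tends to zero at infinity, and satisfies $\Psi_R(f)=\Psi^*_R(f(R))$ at all rational continuity points $R\ge1$.

Consider the following recursion for jump locations $0=t_0<t_1<\cdots$ and levels $l_1>l_2>\cdots$:
$$l_j=\frac{t_j^\rho-t_{j-1}^\rho}{t_j-t_{j-1}},\qquad\mathrm{lm}(l_j,l_{j+1})=\xi(t_j).\tag{13}$$
It is an analogue of Lloyd's conditions for an optimal quantizer [13].

**Lemma 4.2** (Optimal staircase). *There is exactly one optimal staircase, up to its values at jumps. The recursion (13) with $t_1=1$ has a unique infinite solution, and along it*
$$D_\rho=\lim_{j\to\infty}\int_{t_{j-1}}^{t_j}\xi\log(\xi/l_j)\,dt$$
*exists in $(0,\infty)$. The optimal staircase has its first jump at $t_*=(\kappa/2D_\rho)^{1/\rho}$ and first value $t_*^{\rho-1}$.*

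**Lemma 4.3** (Convergence to the staircase). *We have $u=O_P(\sigma_n/L)$ and*
$$\min_cs_c=(t_*+o_P(1))\,\sigma_n,\qquad\sum_c\frac{w_c}{s_c}=\bigl(t_*^{\rho-1}+o_P(1)\bigr)\frac L{\sigma_n}.$$

**Proofs.** See section 6. □

## 5 Main results

The assumptions of subsection 2.1 remain in force. Let $\Pi_n$ be the posterior law of $u=X_{(1)}-\theta$, and let $\|\cdot\|$ denote total variation distance.

### 5.1 Exponential limits

**Theorem 5.1** (Posterior asymptotic exponentiality). *Let $\kappa>0$, which is always the case under (D). Put*
$$\Lambda_n=\gamma n\quad(\rho=1),\qquad\Lambda_n=(\gamma n)^{1/\rho}\Bigl(\frac{\kappa\log n}{2D_\rho}\Bigr)^{1-1/\rho}\quad(\rho<1).$$
*Then $\|\Pi_n-\mathrm{Exp}(\Lambda_n)\|\to0$ in $P_0$-probability.*

**Proof.** We first show that
$$u\Lambda_n=O_P(1),\qquad\sum_cw_c/s_c=(1+o_P(1))\Lambda_n,\qquad\min_cs_c\ge s_1\ \text{ w.h.p.,}\tag{14}$$
for some admissible $s_1$. For $\rho<1$ this follows from lemma 4.3.

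For $\rho=1$, the first assertion is in lemma 3.2. Take $s_1=y_2$. An occupied atom below $y_2$ carries only the first observation. By (7)–(9), the expected number of such atoms on a likely event is at most $CAm(u)/n$. This tends to zero by (12) and lemma 3.2. Hence $\sum_cw_c/s_c\le\lambda(y_2)\le(\gamma+o_P(1))n$, by lemma 4.1(iii) and (12). The matching lower bound follows from (9) on letting $\epsilon\downarrow0$.

Now let $Q=\sum_c(n_c-d)/s_c$. Since $1/s_1=O_P(\Lambda_n)$, relations (5) and (14) give $Q=O_P(\Lambda_n)$. For every fixed $j$, lemma 4.1(ii) and (12) give
$$\sum_c1/s_c\le o_P(\Lambda_n)+Q/j .$$
Thus $\sum_c1/s_c=o_P(\Lambda_n)$, and in particular $\Lambda_n\min_cs_c\to\infty$. A second use of (5) gives $Q=(1+o_P(1))\Lambda_n$.

Condition on the data, the partition and the variables $r_c=s_c-u$, which fix the right endpoints of the uniform components. By (4), $u$ has conditional density proportional to
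$$\pi(X_{(1)}-v)\prod_c(r_c+v)^{-n_c}\alpha'(r_c+v),\qquad v>0.\tag{15}$$
Fix $M$. For $v\le M/\Lambda_n$ we have $r_c+v=(1+o_P(1))s_c$, uniformly in $v$ and $c$. So the logarithmic derivative of the product is
$$-\sum_c\frac{n_c+1-b}{r_c+v}+O(K)=-(1+o_P(1))\Lambda_n .$$
Since $u\Lambda_n$ is tight, the conditional law approaches $\mathrm{Exp}(\Lambda_n)$ in total variation, in probability. Averaging over the latent variables proves the theorem. □

### 5.2 Limits governed by the base measure

**Theorem 5.2** (Non-exponential limits). *Let the prior be (DG) or (PY), and let $b<\rho/3$.*

*(i) If $\rho=1$, let $\Gamma_n$ be the gamma law with shape $b$ and rate $(\frac13-b)\gamma n\log n$.*

*(ii) If $\rho<1$, let $\Gamma_n$ be the law on $(0,\infty)$ with density proportional to $\prod_{i=1}^n(x_i+v)^{b-1}$.*

*In both cases $\|\Pi_n-\Gamma_n\|\to0$ in $P_0$-probability.*

**Proof.** Since $b<1$, we have $m(y)\sim cy^{b-1}$ and $h_1(y)\sim(1-b)/y$ as $y\downarrow0$. Put $x_*=(A/n)^{1/(\rho-b)}$. Then, by lemma 3.1,
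$$Am(s)\asymp ns^{\rho-1}(x_*/s)^{\rho-b}\quad(s\le1),\qquad x_*/\delta_n=n^{|\kappa|/(\rho-b)+o_P(1)},\tag{16}$$
and $x_*\le n^{-1/2}$ w.h.p. Let $B_n=nL$ if $\rho=1$, and $B_n=1/\delta_n$ otherwise.

*Step 1: $u=O_P(\delta_n)$.* By (11), $\max_iQ_i=O_P(1/u)$. Fix $k$. On the event $\{u\ge x_k\vee\delta_n\}$ we have $uAm(y_i)\ge cA\delta_n^b\to\infty$ for $i\le k$. By (6), the first $k$ observations are then singletons, apart from an event of vanishing probability. In that case the left side of (11) is at least $k(1-b)/2$. So the event has small probability when $k$ is large.

*Step 2: clusters that are not singletons.* We claim that
$$\sum_{n_c\ge2}n_c/s_c=o_P(B_n).\tag{17}$$
For the clusters with $s_c\ge x_*/L$, apply lemma 4.1(iii) at $u\vee(x_*/L)$, followed by (5). Their contribution is $O_P(nx_*^{\rho-1}L^{1-b})=o_P(B_n)$.

The remaining clusters have $c\delta_n\le s_c<x_*/L$. The unoccupied part of $\lambda(s)$ has mean $Am(s)$ and variance at most $CAs^{b-2}$. Since $A\delta_n^b\to\infty$, Chebyshev's inequality on dyadic scales gives $\lambda(s)\ge c'Am(s)$ on $[c\delta_n,1]$, w.h.p. So (8) applies with
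$$z=\frac{wN(s)}{s\,v(s)}\le Cw(s/x_*)^{\rho-b}\le w/2 .$$
We have $\sum_{j\ge2}jz^j/j!\le z^2e^z$. The expected contribution is thus at most
$$CA\int_{c\delta_n}^{x_*/L}s^{b-2}(s/x_*)^{2(\rho-b)}\,ds\le CL^{b-\rho}\,n\int_{c\delta_n}^1s^{\rho-2}\,ds=o(B_n).$$

*Step 3: the conditional density.* By (17) and (2), $\max_iQ_i=O_P(B_n)$. On an event of probability close to one, (6) therefore gives
$$P(i\text{ is not a singleton})\le CB_n/(Am(y_i)).\tag{18}$$
By (16) and step 1, the first $k$ observations are singletons w.h.p., for every fixed $k$.

Condition on the data, the partition, and the $r_c$ of the clusters with $n_c\ge2$. By (4), $u$ has density proportional to
$$\pi(X_{(1)}-v)\prod_{\text{singletons }i}m(x_i+v)\ \prod_{n_c\ge2}(r_c+v)^{-n_c}\alpha'(r_c+v).\tag{19}$$
In the last product $r_c\ge x_2$, so $s_c/r_c\le1+u/x_2=O_P(1)$. By (17), its logarithmic derivative is $o_P(B_n)$, uniformly in $v$. By step 1 it suffices to study (19) on $[0,M\delta_n]$ for fixed $M$.

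*Step 4: $\rho<1$.* On this interval the first $k$ singleton factors are proportional to $\prod_{i\le k}(x_i+v)^{b-1}$, up to a factor $1+o_P(1)$. The product of the other singleton factors has logarithmic derivative at most $C(n+\sum_{i>k}x_i^{-1})$ in absolute value. The same holds for the other factors of $\Gamma_n$. By (2), both products are as nearly constant as we wish when $k$ is large.

Finally, $\Gamma_n$ is tight at the scale $\delta_n$, because it is stochastically smaller than the law with density proportional to $v^{b-1}(x_2+v)^{b-1}$. Averaging over the latent variables proves (ii).

*Step 5: $\rho=1$.* We evaluate $\sum x_i^{-1}$ over the singletons $i\ge2$, in four ranges. Let $\epsilon$ be a continuity point with $\eta_0(\epsilon)>0$.

- For $x_i\le x_*/L^4$, the bound (18) is uniformly $o(1)$. By Markov's inequality and (3), the sum is $(1+o_P(1))\gamma n\log(nx_*)$.
- For $x_*/L^4<x_i\le x_*$, the sum is $o_P(nL)$ by (3).
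- For $x_*<x_i\le\epsilon/2$, we have $Q_i\ge cn$ by (9). By (6), $i$ is a singleton with probability at most $C(x_*/x_i)^{1-b}$. With (1), the sum is $O_P(n)$.
- For $x_i>\epsilon/2$, the sum is $O(K)$.

Replacing $x_i$ by $x_i+v$, with $v\le M\delta_n$, changes the sum by at most $v\sum_{i\ge2}x_i^{-2}=O_P(n)$. Using (10) in the last three ranges, and then (16), we get
$$\sum_{\text{singletons }i\ge2}h_1(x_i+v)=(1+o_P(1))(1-b)\gamma n\log(nx_*)=(1+o_P(1))(\tfrac13-b)\gamma nL .$$
So on $[0,M\delta_n]$ the density (19) is proportional to
$$(1+o_P(1))\,v^{b-1}\exp\bigl\{-(1+o_P(1))(\tfrac13-b)\gamma nLv\bigr\},$$
with uniform error terms. Dominated convergence and averaging prove (i). □

### 5.3 Credible intervals

**Corollary 5.3** (Coverage). *Let $[X_{(1)}-q_n,X_{(1)}]$ have posterior probability $p\in(0,1)$. Its frequentist coverage tends to*

- *$p$, if $\rho=1$ and $\kappa>0$;*
- *$0$, if $\rho=1$ and $\kappa<0$;*
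- *$1$, if $\rho<1$ and $\kappa>0$.*

*In the last two cases, equal-tailed credible intervals have coverage tending to zero.*

**Proof.** Compare the quantiles given by theorems 5.1 and 5.2 with $(X_{(1)}-\theta_0)/\delta_n$. This variable converges in law to $E^{1/\rho}$, with $E$ standard exponential. □

In the third case, the error of the posterior median exceeds that of $X_{(1)}$ by a factor of order $(\log n)^{1/\rho-1}$. To interpret theorem 5.2(ii), note that the gamma location family of shape $\rho$ has likelihood proportional to $e^{n\theta}\prod_i(X_i-\theta)^{\rho-1}$. The exponential factor is negligible at the scale $\delta_n$. The semiparametric posterior thus behaves as if $\rho$ were known and equal to $b$.

The transition cannot be read off from typical draws of the prior. We have $\eta_G(0+)<\infty$ almost surely if and only if $\iint\min(1,w/s)\,\nu(dw)\alpha(ds)<\infty$, that is, if and only if $b>d$. Let $\rho=1$. For $d<b<1/3$, the truth and almost all prior draws are bounded, yet the exponential limit fails. For $1/3<b\le d$, almost all prior draws are unbounded, yet the exponential limit holds.

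## 6 Proofs

**Proof of lemma 3.1.** We follow the prior-mass and testing scheme of Ghosal, Ghosh and van der Vaart (2000) [6], with tests built from Scheffé sets as in Devroye and Lugosi (2001) [3].

*Approximation.* Put $Y_i=X_i-\theta_0$. Let $\bar\eta$ be $\eta_0$ with its positive values rounded up to integer powers of $1+n^{-1/3}$. The interval
$$I=\{y\in[n^{-2/\rho},L^2]:\eta_0(y)\ge n^{-2}\}$$
has $F_0$-probability $1-o(1/n)$. Let $\psi$ equal $\bar\eta$ on $I$, extended as a constant to the left and by zero to the right. Then $\psi\le\bar\eta$ and $\|\psi-\eta_0\|_1\le2n^{-1/3}$. Since $\eta_0(y)\le1/y$, the function $\psi$ has $r=O(n^{1/3}L)$ steps.

The variable $Z=(\bar\eta/\eta_0)(Y_1)$ lies in $[1,1+n^{-1/3}]$. So both $\log EZ-E\log Z$ and $\operatorname{Var}\log Z$ are at most $n^{-2/3}$. With $\tilde\psi=\psi/\int\psi$, it follows that w.h.p.
$$\prod_i(\tilde\psi/\eta_0)(Y_i)\ge e^{-2n^{1/3}} .$$

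*The denominator.* Write $\tilde\psi=\sum_{j\le r}q_jt_j^{-1}1_{(0,t_j]}$ with $t_j\in[n^{-2/\rho},L^2]$. Expand $\prod_i\tilde\psi(Y_i)$ over allocations of the observations to these components. An allocation with counts $n_j$ has weight $\prod_jq_j^{n_j}\le\prod_jn_j!/n!$.

Under (D) and (PY), the prior probability of the induced partition is
$$\frac{\prod_{i=1}^{K-1}(a+id)}{(a+1)_{n-1}}\prod_c(1-d)_{n_c-1}\ \ge\ e^{-CrL}\,\frac{\prod_jn_j!}{n!}.$$
Under (DG) the same bound follows by restricting the precision to $[1,2]$.

Let $\omega=n^{-1-2/\rho}$ and $\theta\in(\theta_0-\omega,\theta_0)$. If all $Y_i$ in cluster $c$ are at most $t_j$, then
$$m_{n_c}(x_c+u)\ge\alpha[t_j+\omega,t_j+2\omega]\,(t_j+2\omega)^{-n_c}\ge e^{-CL^2}(1+2/n)^{-n_c}t_j^{-n_c}.$$
Each partition arises from at most $r^r$ allocations. Summing over partitions and integrating over $\theta$ gives, w.h.p.,
$$\iint\prod_i\frac{\eta_G(X_i-\theta)}{p_0(X_i)}\,d\Pi(G)\,\pi(\theta)\,d\theta\ge e^{-Cn^{1/3}L^3}.\tag{20}$$

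*Tests.* Put $\varepsilon_n=n^{-1/3+\tau}$, and let $\mathcal A$ be the class of unions of at most $r+2$ intervals. Suppose that $p=\eta_G(\cdot-\theta)$ satisfies $\|p-p_0\|_1>\varepsilon_n$. The upper level sets of $p$ are intervals, so $B=\{p>\psi(\cdot-\theta_0)\}$ belongs to $\mathcal A$. Moreover,
$$P(B)-P_0(B)\ge\tfrac12\|p-p_0\|_1-2\|\psi-\eta_0\|_1\ge\varepsilon_n/3 .$$
Reject when $\sup_{\mathcal A}(\mathbb P_n-P_0)>\varepsilon_n/6$, where $\mathbb P_n$ is the empirical measure. By the Vapnik–Chervonenkis inequality this supremum is $O_P(\sqrt{rL/n})$ under $P_0$, so the level tends to zero. By Hoeffding's inequality the error under $p$ is at most $e^{-n\varepsilon_n^2/18}$. Together with (20), this gives the first assertion.

*Upper bounds for $A$ and $K$.* By (20), a set of latent variables with prior probability at most $e^{-cn^{1/3+\tau}}$ has vanishing posterior probability. This bounds $A$ under (DG). It also bounds $K$ under (D), where $K$ is a priori a sum of independent Bernoulli variables with total mean $O(L)$.

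Under (PY), let $s_0$ be twice the length of the support of $\eta_0$, and put $T'=J(s_0,\infty)$. The density $\eta_G(\cdot-\theta)$ gives mass at most $1-T'/2T$ to the support of $P_0$. So the $P_0$-expectation of the posterior numerator for $\{A>A_0\}$ is at most
$$\frac{E\bigl[1\{A>A_0\}(T-T'/2)^n\bigr]}{(a)_n}\le\frac{n!}{(a)_n}E\bigl[1\{A>A_0\}e^{T-T'/2}\bigr],$$
where $E$ refers to the law before reweighting. For $t\le1$ we have $\int(e^{tw}-1)\,\nu(dw)=(1-(1-t)^d)/d$. Hence
$$E[e^{T-T'/2}\mid A]=\exp\bigl\{A\bigl(1-2^{-d}\alpha(s_0,\infty)\bigr)/d\bigr\}.$$
The density of $A$ is proportional to $A^{a/d-1}e^{-A/d}$, so the bound is at most $Cne^{-cA_0}$. With (20), this gives $A\le n^{1/3+\tau}$ w.h.p.

By (4), given the clusters, $A/d$ is gamma with shape $K+a/d$ under (PY). Under (DG), the logarithmic derivative of $\prod_{i=1}^{n-1}(A+i)$ is at most $1+L$. So $A$ is stochastically larger than a gamma variable with shape $K+a-1$ and rate $CL$. In both cases
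$$K=O_P(1+AL),\tag{21}$$
which gives the bound on $K$.

*The lower bound for $A$.* Under (N) there is a set $E$ of finite positive measure on which $\eta_0'\le-c$. By monotonicity, each set $\{y\in E:|\eta_0(y)-v|\le t\}$ has measure at most $2t/c$. Hence a function with at most $K+1$ values is at $L_1$-distance at least $c'/(K+1)$ from $p_0$.

The occupied part of $\eta_G(\cdot-\theta)$ is such a function, and the unoccupied part has norm $O_P(A/n)$. So the first assertion gives $K\ge n^{1/3-2\tau}$ w.h.p., for every small $\tau$. Now apply (21). □

**Proof of lemma 4.2.** An optimal staircase is constructed as a limit in the next proof. Let $f$ be any optimal staircase, with jumps $t_j$ and levels $l_j$. Varying one level, or one jump, gives (13). The logarithmic mean is strictly increasing and $\xi$ is strictly decreasing, so $t_1$ determines the whole solution. By homogeneity, $(t_j/t_1)$ is the solution started from $1$.

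For an interval $I$ on which $\xi$ has average $l$, put $D(I)=\int_I\xi\log(\xi/l)$. Let $D_j=D([t_{j-1},t_j])$ and $\Delta_j=t_j-t_{j-1}$. Averaging $\xi$ over the cells of any partition gives a decreasing step function. So no change of finitely many jumps can decrease $\sum_j(D_j+\kappa)$.

Splitting the $j$-th interval at its midpoint reduces $D_j$ by $t_j^\rho\,\zeta(t_{j-1}/t_j)$, where $\zeta$ is continuous and positive on $[0,1)$. This reduction cannot exceed $\kappa$. As $t_j\to\infty$, it follows that $\Delta_j/t_j\to0$.

Taylor expansion now gives
$$l_j-\xi(t_j)\sim\tfrac12|\xi'(t_j)|\Delta_j,\qquad\xi(t_j)-l_{j+1}\sim\tfrac12|\xi'(t_j)|\Delta_{j+1}.$$
So the second equation in (13) implies $\Delta_{j+1}/\Delta_j\to1$. Also $D([t,t+\Delta])\sim ct^{\rho-3}\Delta^3$ as $\Delta/t\to0$.

Fix $r\ge2$, and replace $r$ consecutive intervals by $r\pm1$ intervals of equal length. Optimality gives, as $j\to\infty$,
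$$rD_j\Bigl(1-\frac{r^2}{(r\pm1)^2}+o(1)\Bigr)\le\pm\kappa .$$
Letting $r\to\infty$ shows that $D_j\to\kappa/2$. The solution started from $1$ has costs $t_1^{-\rho}D_j$. Hence $D_\rho$ exists and equals $\kappa/(2t_1^\rho)$. This determines $t_1=t_*$, and with it $f$. □

**Proof of lemma 4.3.** Write $\sigma=\sigma_n$, so that $\gamma n\sigma^\rho=L$.

*The rate.* Take $s_1=u\vee\sigma$. By lemma 4.1(i), (ii) and (12), the clusters with $n_c>2b$ have total height at least $cns_1^{\rho-1}$ w.h.p. By Markov's inequality and (11), this height is $O_P(1/u)$. So $uns_1^{\rho-1}=O_P(1)$. On $\{u\ge\sigma\}$ the left side is at least $L/\gamma$. Hence $u<\sigma$ w.h.p., and $u=O_P(\sigma/L)$.

*Near-optimality.* Fix $R\ge1$ and define
$$f_n(t)=\frac\sigma L\sum_{s_c\ge t\sigma}\frac{w_c}{s_c},\qquad\beta=\frac\sigma L\lambda(R\sigma),\qquad g_n(t)=\beta+\frac\sigma L\sum_{t\sigma\le s_c<R\sigma}\frac{w_c}{s_c}.$$
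By lemma 4.1 and (12), w.h.p.
$$cR^{\rho-1}\le\beta\le CR^{\rho-1},\tag{22}$$
with constants independent of $R$. On $(0,R]$, the difference $g_n-f_n$ is a constant due to unoccupied atoms. It is $o_P(1)$ by (12). We claim that
$$\Psi_R(g_n)\ge\Psi_R^*(\beta)-o_P(1).\tag{23}$$

Since $\xi\log g\le g/2+\xi\log(2\xi)$,
$$\Psi_R(g)\le C_R-\tfrac12\int_0^Rg-\kappa k(g).\tag{24}$$
So near-maximizers have bounded integrals and boundedly many jumps. Multiplying them by constants shows that $\Psi_R^*$ is continuous.

Let $\mu_n$ put mass $1/L$ at each point $y_i/\sigma<R$. Since $u$ and $X_{(1)}-\theta_0$ are $o_P(\sigma)$, we have $\mu_n(0,t]\to t^\rho$ uniformly on $(0,R]$, in probability. By (1), $\mu_n(0,t]\le2t^\rho+O_P(1/L)$. By lemma 3.2, $\mu_n$ has no mass below $L^{-C}$, w.h.p. Consequently $\int_0^{t_0}|\log t|\,d\mu_n\le Ct_0^{\rho/2}+o_P(1)$ for small $t_0$.

Every $g\in\mathcal S_R(\beta)$ satisfies $\beta\le g(t)\le t^{-1}\int_0^Rg$. Use this bound on $(0,t_0]$ and integrate by parts on $[t_0,R]$. It follows that, uniformly in $g$,
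$$\Bigl|\int\log g\,d\mu_n-\int_0^R\xi\log g\Bigr|\le o_P(1)\Bigl(1+\int_0^Rg\Bigr).\tag{25}$$

Condition on the data, $\theta$, $A$ and the atoms of $J$ in $[R\sigma,\infty)$. We may argue along conditioning values for which $\beta$ converges, the preceding estimates hold with ordinary limits, and
$$A\,\alpha(0,R\sigma)=e^{-\kappa L+o(L)}.$$
On configurations of $k$ atoms, the law of the occupied atoms below $R\sigma$ is
$$\frac{p_{\rm occ}}{Z\,k!}\exp\Bigl\{L\int\log g_n\,d\mu_n-L\int_0^Rg_n\Bigr\}\prod_{j\le k}\frac{A\,\alpha(ds_j)\,w_j^{-1-d}\,dw_j}{\Gamma(1-d)}.\tag{26}$$
Here $Z=e^{-LR\beta}E\prod_{y_i<R\sigma}(\sigma\lambda(y_i)/L)$, with $E$ the Poisson expectation. The factor $p_{\rm occ}$ is the probability that all $k$ atoms are used when observations are allocated, according to height, among them and the atoms beyond $R\sigma$.

A union bound over choices of one observation for each atom with $w_j<1$ gives $p_{\rm occ}\le\prod_jL^C\min(1,w_j)$. Furthermore,
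$$\int\min(1,w)\,w^{-1-d}e^{-w/L}\,dw\le CL,\qquad\sum_jw_j/L\le\int_0^Rg_n .$$
By (25), the measure (26) is therefore bounded by a probability measure times
$$\frac1{Z\,k!}\exp\Bigl\{L\Psi_R(g_n)+o(L)\Bigl(1+k+\int_0^Rg_n\Bigr)\Bigr\}.$$
By (24), on $\{\Psi_R(g_n)\le\Psi_R^*(\beta)-3\tau\}$ the exponent is eventually at most $L(\Psi_R^*(\beta)-2\tau)$.

For a lower bound on $Z$, take a near-maximizer $g$ with jumps at $t_j$ of sizes $\upsilon_j$. Consider the event that $J$ has an atom in each of the boxes
$$\sigma[t_j,t_j+\tau']\times[Lt_j\upsilon_j,\,Lt_j\upsilon_j+1].$$
For small $\tau'$, its Poisson probability is $\exp\{-L\kappa k(g)-L\int_0^R(g-\beta)+o(L)\}$. On this event $\sigma\lambda(\sigma t)/L\ge(1-C\tau')g(t)$. So $Z\ge e^{L(\Psi_R^*(\beta)-\tau)}$ for suitable $g$ and $\tau'$ and large $n$. Summing over $k$, the conditional probability that $\Psi_R(g_n)\le\Psi_R^*(\beta)-3\tau$ is at most $e^{1-\tau L}$. This proves (23).

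*Passage to the limit.* Take any events whose probabilities stay away from zero along a subsequence. By a diagonal argument we can choose outcomes in them along which, for all rational $R\ge1$, the relations (22), (23) and $g_n-f_n\to0$ hold with ordinary limits.

By (24), the integrals and the numbers of jumps of $f_n$ on $(0,R)$ are bounded. By Helly's theorem, a further subsequence converges to a step function $f$ with finitely many jumps on bounded intervals. By (22), $f$ is positive and tends to zero at infinity.

Let $R\ge1$ be a rational continuity point of $f$. Dominated convergence and Fatou's lemma give
$$\Psi_R(f)\ge\Psi_R^*(f(R))+\kappa\limsup_n\bigl(k(f_n)-k(f)\bigr),$$
where jumps are counted in $(0,R)$. Each jump of $f$ is a limit of jumps of $f_n$, so the last term is non-negative. On the other hand, $\Psi_R(f)\le\Psi_R^*(f(R))$. Thus $f$ is an optimal staircase, which supplies the existence claimed in lemma 4.2. Moreover, $k(f_n)=k(f)$ eventually.

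It follows that $f_n$ has no jumps in $(0,R)$ other than those converging to jumps of $f$. By lemma 4.2, its first jump tends to $t_*$ and $f_n(0+)\to t_*^{\rho-1}$. Since the events were arbitrary, both limits hold in probability. □
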